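# A short convergence proof for an accelerated distributed optimisation algorithm over time-varying directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article gives a short, self-contained proof of the linear convergence theorem of Hu, Yan, Li, Wang, Xia and Guo for gradient tracking with heavy-ball and Nesterov momentum over time-varying directed networks. The proof follows the point at which the network would come to rest if the gradient steps were switched off. The momentum cancels exactly from the motion of this point, which is an inexact gradient descent, and one induction gives linear convergence. No system of error recursions or spectral radius estimate is needed. The result covers the whole original range of uncoordinated step-sizes and momentum parameters, and it allows any momentum below the sharp threshold $1/2$. The rate is given in closed form. It is at least as good as the original rate under a lower bound on the effective step-size that the original argument uses. An example shows that the original rate can fail without that bound.

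## 1 | INTRODUCTION

The subject of this paper is the problem

$$\min_{\tilde x\in\mathbb R^n}\ f(\tilde x)=\frac1m\sum_{i=1}^m f_i(\tilde x),\tag{1}$$

in which each of $m$ agents holds one smooth, strongly convex function $f_i$ and communicates through directed links that change over time. Our aim is to simplify the proof of the main theorem of Hu et al. [1], which states that a gradient-tracking algorithm with two momentum terms solves (1) at a linear rate.

Distributed gradient descent [2] generally needs diminishing step-sizes to reach the exact solution. Gradient tracking removes this restriction, and Nedić et al. [3] prove linear convergence over time-varying networks by the small gain theorem. The $AB$/Push-Pull method [4, 5] handles directed networks by pairing row- and column-stochastic weights, and $ABm$ [6] adds heavy-ball momentum. Saadatniaki et al. [7] treat the time-varying version, TV-$AB$, through multi-step contractions and matrix perturbation. Hu et al. [1] add both kinds of momentum and uncoordinated step-sizes. Their proof uses ten lemmas to bound four coupled errors over a long window, and then estimates the spectral radius of a block companion matrix.

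Later analyses avoid the window in other settings. Nedić et al. [8] obtain three coupled one-step recursions when every individual graph is strongly connected, and Nguyen et al. [9] extend that approach to momentum methods. Alghunaim [10] allows disconnected graphs and uses a one-step Lyapunov function, but requires doubly stochastic weights and has no momentum. Wang et al. [11] analyse stochastic Push-Pull without momentum on periodic networks.

The contributions of this paper are as follows.

i. We construct an average of the states from whose update the momentum disappears, even when the agents use different parameters and the weights vary.

ii. We bound the consensus and tracking errors directly by past displacements, so neither needs a coupled recursion. The proof consists of three elementary lemmas and one induction, and it invokes no outside result.

iii. We obtain a single explicit step-size bound, a momentum bound independent of the problem and the network, and a closed-form rate. The parameter range contains that of [1]. We also correct the rate claimed there.

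Several ingredients have precedents. The weight vectors $\phi_k$ and $v_k$ below are those of [7, 8]. Lemma 1 is the classical contraction argument for stochastic matrices [12]; see also [11, Lemma 4.1]. Passing geometric bounds around a feedback loop is the idea of [3], and our induction is an elementary form of it. Shifting an iterate to absorb a scalar momentum is standard [13] and is used on fixed directed networks in [14]. A related correction for the tracker, defined by a series over future iterations, appears in [11]. What is added here is the shift for time-varying matrix momentum and the resulting reduction of the whole analysis to one induction.

Section 2 states the assumptions and the algorithm. Section 3 proves convergence, Section 4 gives two examples, and Section 5 concludes. The lemmas are proved in Appendices A–C. Appendix D compares our constants with those of [1] and is not needed for the convergence proof.

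## 2 | PRELIMINARIES AND ALGORITHM

### 2.1 | Notations

Points of $\mathbb R^n$ are written as rows, and $|\cdot|$ is the Euclidean norm. Local variables $z^1,\dots,z^m$ form the rows of $z\in\mathbb R^{m\times n}$, and

$$\|z\|=\max_i|z^i|.$$

This differs from the Euclidean norm of the stacked vector by a factor of at most $\sqrt m$. The largest absolute row sum of a matrix $Q$ is $\|Q\|_\infty$, so $\|Qz\|\le\|Q\|_\infty\|z\|$. The all-one column vector is $\mathbf 1$. A vector is stochastic if it is nonnegative and its entries sum to one. Inequalities between vectors or matrices are entrywise. For a matrix sequence $\{Q_k\}$, we write $Q_{k,t}=Q_{k-1}\cdots Q_t$ for $k>t$, and $Q_{t,t}=I$.

### 2.2 | Problem formulation

The network at time $k$ is $\mathcal G_k=(\mathcal V,\mathcal E_k)$, where $\mathcal V=\{1,\dots,m\}$ and $(j,i)\in\mathcal E_k$ means that $j$ can send to $i$. We take $m\ge2$, since a single agent can be replaced by two identical copies. The assumptions are those of [1].

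**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$.

**Assumption 2.** There is an integer $C\ge1$ such that $(\mathcal V,\bigcup_{l=k}^{k+C-1}\mathcal E_l)$ is strongly connected for every $k\ge0$.

**Assumption 3.** Every $\mathcal G_k$ contains all self-loops, $A_k$ is row-stochastic, and $B_k$ is column-stochastic. There are $w_1,w_2\in(0,1)$ such that $A_k^{ij}\ge w_1$ and $B_k^{ij}\ge w_2$ whenever $(j,i)\in\mathcal E_k$. All other entries are zero.

**Remark 1.** Let $\tilde x^*$ solve (1), and put $x^*=\mathbf 1\tilde x^*$ and $g=\sum_i\nabla f_i$. Assumption 1 gives, for all $p\in\mathbb R^n$,

$$|g(p)|\le mL|p-\tilde x^*|,\qquad \langle g(p),p-\tilde x^*\rangle\ge m\mu|p-\tilde x^*|^2.\tag{2}$$

Convexity is used only through (2).

### 2.3 | The accelerated algorithm

Agent $i$ chooses a step-size $\alpha_i\ge0$ and a momentum parameter $\beta_i\ge0$. Let $D_\alpha,D_\beta$ be the corresponding diagonal matrices, with largest entries $\bar\alpha,\bar\beta$. Let $\nabla F(s)$ have rows $\nabla f_i(s^i)$. In terms of the displacement $d_{k+1}=x_{k+1}-A_kx_k$, the algorithm of [1] is

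$$d_{k+1}=P_kd_k-D_\alpha y_k,\tag{3a}$$

$$x_{k+1}=A_kx_k+d_{k+1},\tag{3b}$$

$$s_{k+1}=x_{k+1}+D_\beta d_{k+1},\tag{3c}$$

$$y_{k+1}=B_ky_k+\nabla F(s_{k+1})-\nabla F(s_k).\tag{3d}$$

The form analysed in [1] has $P_k=D_\beta(A_k+I)$. The update $x_{k+1}=A_ks_k-D_\alpha y_k+D_\beta d_k$, in which the agents mix their extrapolated points, has $P_k=(A_k+I)D_\beta$. We cover both, because we use only

$$P_k\ge0,\qquad \|P_k\|_\infty\le2\bar\beta.\tag{4}$$

The values $x_0,d_0$ are arbitrary, $s_0=x_0+D_\beta d_0$, and $y_0$ is any matrix with $\mathbf 1^Ty_0=\mathbf 1^T\nabla F(s_0)$. Since $\mathbf 1^TB_k=\mathbf 1^T$, (3d) gives

$$\mathbf 1^Ty_k=\mathbf 1^T\nabla F(s_k),\qquad k\ge0.\tag{5}$$

A run started from an arbitrary $s_0$ and $y_0=\nabla F(s_0)$ satisfies these initial conditions after one iteration, so it is covered as well.

## 3 | CONVERGENCE ANALYSIS

Throughout this section, Assumptions 1–3 hold and $\bar\beta<1/2$. We use the constants

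$$N=(m-1)C,\qquad T=\frac{N}{\min\{w_1,w_2\}^N},\qquad \delta=(w_1w_2)^N,\qquad \theta=1-2\bar\beta.$$

Fix any stochastic vector $v_0$, and define the stochastic vectors $v_k=B_{k,0}v_0$.

### 3.1 | Auxiliary relations

The first lemma contains everything we need about the network.

**Lemma 1.**

(a) We have $T\ge m$, and $v_k\ge w_2^N\mathbf 1$ for $k\ge N$. There are stochastic vectors $\phi_k\ge w_1^N\mathbf 1$ with $\phi_{k+1}^TA_k=\phi_k^T$ for all $k\ge0$.

(b) Let $1-1/T\le\lambda\le1$. Suppose that $\|u_t\|\le c\lambda^{t-1}$ for $0\le t\le k$, and let $z_0=u_0$.

- If $z_t=A_{t-1}z_{t-1}+u_t$ for $1\le t\le k$, then $\|z_k-\mathbf 1\phi_k^Tz_k\|\le2Tc\lambda^k$.
- If $z_t=B_{t-1}z_{t-1}+u_t$ for $1\le t\le k$, then $\|z_k-v_k\mathbf 1^Tz_k\|\le2Tc\lambda^k$.

*Proof.* See Appendix A.

The average $\phi_k^Tx_k$ advances by $\phi_{k+1}^Td_{k+1}$ at each step. If the gradient term in (3a) were removed from time $k$ onwards, the later displacements would be $P_{t,k}d_k$. Adding all their contributions in advance leads to the *resting point*

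$$p_k=\phi_k^Tx_k+\psi_{k+1}^TP_kd_k,\qquad\text{where}\quad \psi_k^T=\sum_{t\ge k}\phi_t^TP_{t,k}.\tag{6}$$

**Lemma 2.** The series in (6) converges, $\psi_k\ge\phi_k$, and $\psi_k^T\mathbf 1\le1/\theta$. Moreover,

$$p_{k+1}=p_k-\psi_{k+1}^TD_\alpha y_k.\tag{7}$$

*Proof.* See Appendix B.

The last lemma says that, while the displacements are small, all agents are close to $p_k$ and each holds approximately its share of the gradient at $p_k$. Put

$$e_k=y_k-v_kg(p_k).$$

**Lemma 3.** Let $1-1/T\le\lambda\le1$. Suppose that $\|x_0\|\le K$, $\|y_0\|\le LK$, and $\|d_t\|\le K\lambda^t$ for $0\le t\le k$. Then

$$\|s_k-\mathbf 1p_k\|\le\frac{3T}{\theta}K\lambda^k,\qquad \|e_k\|\le\frac{13LT^2}{\theta}K\lambda^k.\tag{8}$$

*Proof.* See Appendix C.

### 3.2 | Main results

Substituting $y_k=v_kg(p_k)+e_k$ into (7) gives an inexact gradient step,

$$p_{k+1}=p_k-\eta_kg(p_k)-\psi_{k+1}^TD_\alpha e_k,\qquad \eta_k=\psi_{k+1}^TD_\alpha v_k.\tag{9}$$

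We call $\eta=\inf_{k\ge N}\eta_k$ the *effective step-size*. It depends on the weights and parameters, but not on the iterates. By Lemmas 1(a) and 2,

$$\delta\bar\alpha\le\eta\le\eta_k\le\bar\alpha/\theta,\qquad k\ge N.\tag{10}$$

For the lower bound, keep only the term of an agent with $\alpha_i=\bar\alpha$.

**Theorem 1.** Let Assumptions 1–3 hold, let $0\le\bar\beta<1/2$, and define

$$\lambda=1-m\mu\eta+\frac{16(mLT\bar\alpha)^2}{(1-2\bar\beta)^3}.\tag{11}$$

If $\lambda<1$, then algorithm (3) satisfies $\|x_k-x^*\|=\mathcal O(\lambda^k)$ from every initial state. In particular, this holds whenever

$$0<\bar\alpha<\frac{\mu\delta(1-2\bar\beta)^3}{16mL^2T^2}.\tag{12}$$

*Proof.* Condition (12) implies $\lambda<1$ because $\eta\ge\delta\bar\alpha$. Assume now that $\lambda<1$, so that $\bar\alpha>0$, and put $h=mL\bar\alpha/\theta$. Then $\lambda=1-m\mu\eta+16T^2h^2/\theta$, and $m\mu\eta\le h$ by (10). Therefore

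$$16T^2h<\theta,\qquad \lambda\ge1-h\ge1-1/T.\tag{13}$$

We prove by induction that, for all $t\ge0$,

$$|p_t-\tilde x^*|\le R\lambda^t,\qquad \|d_t\|\le K\lambda^t,\qquad\text{where }K=2hR.\tag{14}$$

Choose $R$ so large that $\|x_0\|\le K$, $\|y_0\|\le LK$, and (14) holds for $t\le N$. Suppose that (14) holds for all $t\le k$, where $k\ge N$. Since $m\ge2$, Lemma 3 gives

$$\bar\alpha\|e_k\|\le7T^2hK\lambda^k.\tag{15}$$

*The displacement.* By (2), $\bar\alpha|g(p_k)|\le\theta hR\lambda^k=\tfrac\theta2K\lambda^k$. Hence (3a), (4), (15) and (13) yield

$$\|d_{k+1}\|\le\Big(1-\theta+\frac\theta2+7T^2h\Big)K\lambda^k\le(1-h)K\lambda^k\le K\lambda^{k+1}.$$

*The resting point.* Expanding the square and using (2) and (10), we find

$$|p_k-\tilde x^*-\eta_kg(p_k)|^2\le(1-2m\mu\eta+h^2)\,|p_k-\tilde x^*|^2.$$

Since $\sqrt{1+u}\le1+u/2$ and $\psi_{k+1}^T\mathbf 1\le1/\theta$, relations (9) and (15) yield

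$$|p_{k+1}-\tilde x^*|\le\Big(1-m\mu\eta+\frac{h^2}2+\frac{14T^2h^2}{\theta}\Big)R\lambda^k\le R\lambda^{k+1}.$$

This proves (14). Finally,

$$x_k-x^*=(s_k-\mathbf 1p_k)-D_\beta d_k+\mathbf 1(p_k-\tilde x^*),$$

and each term is $\mathcal O(\lambda^k)$ by (8) and (14). □

We next check that Theorem 1 covers the original parameter range. Theorem 1 of [1] is phrased through the coefficient matrix $M$ of its auxiliary system of error inequalities. Its hypotheses on $\bar\alpha>0$ and $\bar\beta\ge0$ are sufficient conditions for the spectral radius $\rho(M)$ to be less than one. Its conclusion is linear convergence at the rate $\rho(M)$.

**Proposition 1.** If $\rho(M)<1$, then $\bar\beta<1/10$ and (12) holds. Thus Theorem 1 gives linear convergence for every choice of parameters admitted by [1, Theorem 1]. If, in addition,

$$\eta\ge m^{-mC}\bar\alpha,\tag{16}$$

then $\lambda\le\rho(M)$.

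*Proof.* See Appendix D.

**Remark 2.** The contraction factor for the optimality gap in [1, Lemma 6] presupposes $\phi_{k+1}^TD_\alpha v_k\ge m^{-mC}\bar\alpha$. This implies (16), because $\psi_k\ge\phi_k$. It holds, for example, for equal step-sizes and out-degree weights, where one may take $w_2=1/m$. It does not follow from Assumptions 1–3, and Section 4.1 shows that without it the iterates can converge more slowly than $\rho(M)^k$. The rate in [1] therefore needs a correction, which (11) supplies. Linear convergence itself does not require (16).

The result specialises directly to fixed networks.

**Corollary 1.** Let Assumptions 1 and 3 hold on a fixed strongly connected network, with $A_k=A$, $B_k=B$ and $P_k=P$. Let $\phi,v$ be the stochastic vectors with $\phi^TA=\phi^T$ and $Bv=v$. Then Theorem 1 holds with $C=1$ and

$$\eta=\phi^T(I-P)^{-1}D_\alpha v.$$

For a common momentum parameter, $P=\beta(A+I)$ and $\eta=\phi^TD_\alpha v/(1-2\beta)$.

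*Proof.* Here $\phi_k=\phi$. Take $v_0=v$ and sum the series in (6). For the last statement, use $\phi^TP=2\beta\phi^T$. □

## 4 | EXAMPLES

In both examples, $n=1$ and $f_i(\tilde x)=\tilde x^2/2$, so $\mu=L=1$ and $\tilde x^*=0$. All agents use the same $\alpha$ and $\beta$.

### 4.1 | The convergence rate

Let $m=2$, $C=1$, $\beta=0$, $A=\mathbf 1\phi^T$ and $B=v\mathbf 1^T$, where $\phi^T=(0.95,\,0.05)$ and $v^T=(0.05,\,0.95)$. The iteration is linear in $(x,y)$, with characteristic polynomial

$$\det\big[(zI-A)(zI-B)+\alpha(z-1)I\big]=(z-1)\big[(z-1)(z+\alpha)^2+2\alpha\phi^Tv\big].$$

The first factor corresponds to the conserved quantity $\mathbf 1^T(y-x)$. On the invariant subspace $\mathbf 1^Ty=\mathbf 1^Tx$, there is therefore a simple eigenvalue

$$z_\alpha=1-2\alpha\phi^Tv+\mathcal O(\alpha^2)=1-0.19\alpha+\mathcal O(\alpha^2).$$

At $\alpha=0$, its left eigenvector is the functional $(x,y)\mapsto\phi^Tx$. By continuity, the initial state $x_0=y_0=\mathbf 1$ excites this mode for small $\alpha>0$. Since $\alpha y_k=Ax_k-x_{k+1}$, it follows that $\|x_k\|$ is not $o(z_\alpha^k)$. Here $\eta=\alpha\phi^Tv$, so (11) is exact to first order in $\alpha$.

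On the other hand, at $\alpha=0$ the matrix $M$ of [1] has a simple dominant eigenvalue $1$, belonging to the optimality gap. The corresponding diagonal entry is $1-\alpha/2$ (see Appendix D). First-order perturbation, exactly as in [7, Lemma 5 and Theorem 1], gives $\rho(M)=1-\alpha/2+\mathcal O(\alpha^2)$. Hence $\rho(M)<z_\alpha$ for small $\alpha>0$, and the estimate $\|x_k\|=\mathcal O(\rho(M)^k)$ fails.

### 4.2 | The momentum threshold

Let $A=B=\mathbf 1\mathbf 1^T/m$ and $P=\beta(A+I)$, and give all agents the same initial state. Then $y_k=s_k$, and each agent follows

$$d_{k+1}=(2-\alpha)\beta d_k-\alpha x_k,\qquad x_{k+1}=x_k+d_{k+1}.$$

This linear map has determinant $(2-\alpha)\beta$. If $\beta>1/2$, the determinant exceeds one for all small $\alpha$, so some trajectories diverge. The constant $1/2$ in Theorem 1 therefore cannot be increased.

## 5 | CONCLUSIONS AND FUTURE WORK

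Seen from its resting point, the algorithm of [1] is a gradient descent whose gain is of first order in the step-size and whose error is of second order. This observation proves linear convergence by one induction, on a larger parameter range and with an explicit rate. Corollary 1 also shows that, on a fixed network, a common momentum parameter multiplies the effective step-size by $1/(1-2\beta)$. This does not establish a better dependence on the condition number after the step-size is optimised, and that question is left for future work.

## REFERENCES

1. Hu, J., Yan, Y., Li, H., Wang, Z., Xia, D., Guo, J.: Convergence of an accelerated distributed optimisation algorithm over time-varying directed networks. IET Control Theory Appl. 15, 24–39 (2021)
2. Nedić, A., Ozdaglar, A.: Distributed subgradient methods for multi-agent optimization. IEEE Trans. Autom. Control 54(1), 48–61 (2009)
3. Nedić, A., Olshevsky, A., Shi, W.: Achieving geometric convergence for distributed optimization over time-varying graphs. SIAM J. Optim. 27(4), 2597–2633 (2017)
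4. Xin, R., Khan, U.A.: A linear algorithm for optimization over directed graphs with geometric convergence. IEEE Control Syst. Lett. 2(3), 315–320 (2018)
5. Pu, S., Shi, W., Xu, J., Nedić, A.: Push-pull gradient methods for distributed optimization in networks. IEEE Trans. Autom. Control 66(1), 1–16 (2021)
6. Xin, R., Khan, U.A.: Distributed heavy-ball: A generalization and acceleration of first-order methods with gradient tracking. arXiv:1808.02942 (2018)
7. Saadatniaki, F., Xin, R., Khan, U.A.: Optimization over time-varying directed graphs with row and column-stochastic matrices. arXiv:1810.07393 (2018)
8. Nedić, A., Nguyen, D.T.A., Nguyen, D.T.: AB/Push-Pull method for distributed optimization in time-varying directed networks. arXiv:2209.06974 (2022)
9. Nguyen, D.T.A., Nguyen, D.T., Nedić, A.: Accelerated AB/Push-Pull methods for distributed optimization over time-varying directed networks. IEEE Trans. Control Netw. Syst. 11(3), 1395–1407 (2024)
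10. Alghunaim, S.A.: Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271 (2026)
11. Wang, F., He, Y., Alghunaim, S., Yuan, K.: On the limits of stochastic Push-Pull over time-varying digraphs. arXiv:2610.32422 (2026)
12. Seneta, E.: Non-negative Matrices and Markov Chains, 2nd ed. Springer, New York (1981)
13. Ghadimi, E., Feyzmahdavian, H.R., Johansson, M.: Global convergence of the heavy-ball method for convex optimization. In: European Control Conference (2015)
14. Fan, W., Liao, Y., Xu, Q., Guo, B., Dian, S.: Stochastic momentum tracking Push-Pull for decentralized optimization over directed graphs. arXiv:2604.08219 (2026)

## APPENDIX A: PROOF OF LEMMA 1

*Proof.* (a) Fix $t$ and $j$, and let $S_k=\{i:A_{k,t}^{ij}>0\}$. Then $S_t=\{j\}$, and the self-loops give $S_k\subseteq S_{k+1}$. If $S_k\ne\mathcal V$, some edge leaves $S_k$ at one of the times $k,\dots,k+C-1$, so $S_{k+C}$ is strictly larger. Hence $S_{t+N}=\mathcal V$, and every entry of $A_{t+N,t}$ is at least $w_1^N$. Likewise, every entry of $B_{t+N,t}$ is at least $w_2^N$.

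It follows that $v_k=B_{k,k-N}v_{k-N}\ge w_2^N\mathbf 1$ for $k\ge N$. With $a=\min\{w_1,w_2\}^N$, it also follows that $ma\le1$, so $T=N/a\ge m$.

Call the difference between the largest and smallest entries of a vector its *spread*. A row-stochastic matrix $Q$ does not increase the spread. If all its entries are at least $a$, it multiplies the spread by at most $1-ma$, because $Q-a\mathbf 1\mathbf 1^T$ is nonnegative with row sums $1-ma$. Both $A_{k,t}$ and $B_{k,t}^T$ are products of row-stochastic matrices containing $\lfloor(k-t)/N\rfloor$ such blocks. Their columns therefore have spread at most $\sigma_{k-t}$, where

$$\sigma_j=(1-ma)^{\lfloor j/N\rfloor}\qquad(0^0=1).$$

As $k$ grows, the intervals spanned by the entries of column $j$ of $A_{k,t}$ are nested, so they shrink to a point $\phi_t^j$. Thus $A_{k,t}\to\mathbf 1\phi_t^T$, and $\phi_t$ is stochastic. Passing to the limit in $A_{k,t}=A_{k,t+1}A_t$ gives $\phi_t^T=\phi_{t+1}^TA_t$. In particular, $\phi_t^T=\phi_{t+N}^TA_{t+N,t}\ge w_1^N\mathbf 1^T$.

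(b) The number $\phi_t^j$ lies in the interval spanned by column $j$ of $A_{k,t}$. Since $v_k=B_{k,t}v_t$, the number $v_k^i$ lies in the interval spanned by row $i$ of $B_{k,t}$. Hence

$$\|A_{k,t}-\mathbf 1\phi_t^T\|_\infty\le m\sigma_{k-t},\qquad \|B_{k,t}-v_k\mathbf 1^T\|_\infty\le m\sigma_{k-t}.$$

Solving the recursions, we see that the two quantities to be bounded are

$$\sum_{t=0}^k(A_{k,t}-\mathbf 1\phi_t^T)u_t\qquad\text{and}\qquad\sum_{t=0}^k(B_{k,t}-v_k\mathbf 1^T)u_t.$$

Bernoulli's inequality gives $\lambda^N\ge1-N/T=1-a$. Grouping the terms into blocks of length $N$, we bound the norm of either sum by

$$c\lambda^k\,m\sum_{j\ge0}\frac{\sigma_j}{\lambda^{j+1}}\le c\lambda^k\,mN\sum_{r\ge0}\frac{(1-ma)^r}{(1-a)^{r+1}}=c\lambda^k\frac{mN}{(m-1)a}\le2Tc\lambda^k.\qquad\square$$

## APPENDIX B: PROOF OF LEMMA 2

*Proof.* By (4), the vector $\phi_t^TP_{t,k}$ is nonnegative and its entries sum to at most $(2\bar\beta)^{t-k}$. This proves convergence and both bounds on $\psi_k$. Splitting off the first term of the series gives $\psi_k^T=\phi_k^T+\psi_{k+1}^TP_k$. Therefore, by (3b) and (3a),

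$$\begin{aligned}p_{k+1}&=\phi_{k+1}^T(A_kx_k+d_{k+1})+\psi_{k+2}^TP_{k+1}d_{k+1}\\&=\phi_k^Tx_k+\psi_{k+1}^Td_{k+1}=p_k-\psi_{k+1}^TD_\alpha y_k.\qquad\square\end{aligned}$$

## APPENDIX C: PROOF OF LEMMA 3

*Proof.* Put $\hat x_t=x_t-\mathbf 1\phi_t^Tx_t$. Lemma 1(b), applied to (3b) with $c=K$, gives $\|\hat x_t\|\le2TK\lambda^t$ for $t\le k$. By (3c) and (6),

$$s_k-\mathbf 1p_k=\hat x_k+(D_\beta-\mathbf 1\psi_{k+1}^TP_k)d_k.$$

The matrix in parentheses has norm at most $\bar\beta+2\bar\beta/\theta\le1/\theta$. As $2T+1/\theta\le3T/\theta$, the first bound in (8) follows.

For $1\le t\le k$, the identity $A_{t-1}\mathbf 1=\mathbf 1$ gives

$$s_t-s_{t-1}=(A_{t-1}-I)\hat x_{t-1}+d_t+D_\beta(d_t-d_{t-1}).$$

Since $T\ge2$, we obtain $\|s_t-s_{t-1}\|\le(4T+2)K\lambda^{t-1}\le5TK\lambda^{t-1}$. Lemma 1(b), applied to (3d) with $c=5LTK$, now gives

$$\|y_k-v_k\mathbf 1^Ty_k\|\le10LT^2K\lambda^k.$$

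Finally, (5) and $m\le T$ give

$$|\mathbf 1^Ty_k-g(p_k)|\le mL\|s_k-\mathbf 1p_k\|\le\frac{3LT^2}{\theta}K\lambda^k.$$

The entries of $v_k$ lie in $[0,1]$, so adding the last two estimates proves the second bound in (8). □

## APPENDIX D: PROOF OF PROPOSITION 1

*Proof.* We use only the definition of $M$ in [1]. It is a nonnegative block companion matrix, with $4\times4$ blocks $W_1,\dots,W_{\bar C}$ in its first block row and identity blocks on its subdiagonal. The four coordinates are the consensus error, the optimality gap, the displacement and the tracking error. The sum $W=\sum_jW_j$ satisfies

$$\begin{aligned}&W^{22}=1-\omega_4\bar\alpha,&&W^{23}\ge2\sqrt m\,\bar\beta,&&W^{24}\ge\sqrt m\,\bar\alpha,\\&W^{32}\ge mL\bar\alpha,&&W^{12}\ge\bar CmLQ_A\bar\alpha,&&W^{41}\ge\bar CLQ_B\sup_k\|A_k-I\|_2,\end{aligned}$$

where $\omega_4=\mu/m^{mC-1}\le\mu/2$ and $\|\cdot\|_2$ is the spectral norm. The constants $Q_A$, $Q_B$ and $\bar C$ are those of [7, Lemma 7 and Corollary 2]. Each $Q\in\{Q_A,Q_B\}$ satisfies

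$$Q=2m\frac{1+\varepsilon^{-1}}{1-\varepsilon},\qquad Q(1-\varepsilon)^{(\bar C-1)/(mC)}<1,$$

with $\varepsilon=w_1^{mC}$ for $Q_A$ and $\varepsilon\le w_2^{mC}$ for $Q_B$.

Some edge is not a self-loop, so $w_1,w_2\le1/2$, $\delta\le1/4$ and $\sup_k\|A_k-I\|_2\ge w_1$. Since $Q\ge4$ and $1-\varepsilon\ge4^{-\varepsilon}$, we have $\bar C>mC/\varepsilon$ for both values of $\varepsilon$. Hence $\bar C\ge T$. Also $w_1Q_AQ_B\ge4m^2/\delta$, because $mC-1\ge N$. Consequently,

$$W^{24}W^{41}W^{12}\ge8(mLT\bar\alpha)^2/\delta.$$

Take $r$ with $\rho(M)<r<1$. The vector $\zeta=(rI-M)^{-1}\mathbf 1$ is positive and satisfies $M\zeta<r\zeta$. The subdiagonal shows that successive blocks of $\zeta$ increase, so its first block $\xi$ satisfies $W\xi<r\xi$. Rows 1, 3 and 4 give

$$\xi^1\ge W^{12}\xi^2,\qquad \xi^3\ge W^{32}\xi^2,\qquad \xi^4\ge W^{41}\xi^1.$$

Substituting into row 2 and letting $r\downarrow\rho(M)$, we obtain

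$$\rho(M)\ge1-\omega_4\bar\alpha+2m^{3/2}L\bar\alpha\bar\beta+\frac{8(mLT\bar\alpha)^2}{\delta}.\tag{D1}$$

As $\rho(M)<1$, each of the last two terms is less than $\omega_4\bar\alpha\le\mu\bar\alpha/2$. Hence

$$\bar\beta<\frac1{4m^{3/2}}<\frac1{10},\qquad 0<\bar\alpha<\frac{\mu\delta}{32mL^2T^2}.$$

The first inequality gives $\theta^3>1/2$, and the second then gives (12). Finally, (16) says that $m\mu\eta\ge\omega_4\bar\alpha$. In that case (11), $\delta\le1/4$ and (D1) give

$$\lambda\le1-\omega_4\bar\alpha+32(mLT\bar\alpha)^2\le\rho(M).\qquad\square$$
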